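# SF-DistADMM: ε-Consensus without an Optimality Gap in Õ(R/ε) Expected Consensus Calls for Closed Convex Objectives over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $n$ agents on a strongly connected directed graph holds a proper closed convex function $f_i$. We show that if the agents' estimates need only agree within $\varepsilon$, then $\sum_i f_i$ can be minimized at a nearly optimal communication cost that does not depend on the functions. Given $0<\varepsilon\le R$, the Scale-Free Distributed ADMM (*SF-DistADMM*) returns estimates with $\|x_i-x_j\|\le\varepsilon$ for all $i,j$ and
$$\sum_i f_i(x_i)\le\min_{\|x\|\le R}\sum_i f_i(x).$$
The method is randomized and its output is always correct. In expectation it makes $O\big((R/\varepsilon)\sqrt{\log\bar n}\,\log^2(\bar nR/\varepsilon)\big)$ calls to finite-time consensus protocols, where $\bar n$ is a known upper bound on $n$. The agents also know a bound on the diameter, exchange real numbers, and solve local subproblems exactly. The bound contains no Lipschitz constant, Lagrange multiplier, penalty parameter, initial gap or dimension, and no constraint qualification is needed. In high dimension, every method in a natural proximal class needs at least $R/\varepsilon-2$ calls.

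**keywords:** *Distributed optimization, ADMM, directed graphs, finite-time consensus, scale-free complexity.*

## I. INTRODUCTION

Consider $n$ agents that exchange messages along the edges of a directed graph $\mathcal G(\mathbf V,\mathbf E)$ in order to solve
$$\operatorname*{minimize}_{x\in\mathbb R^p}\quad f(x)=\sum_{i=1}^n f_i(x).\tag{1}$$
The convex function $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is private to agent $i$. Infinite values encode local constraints.

Khatana and Salapaka [1] adapted the Alternating Direction Method of Multipliers (ADMM) [2], [3] to directed graphs. Their *D-DistADMM* relaxes $x_i=x_j$ to $\|x_i-x_j\|\le\varepsilon$ and performs the averaging step by finite-time approximate consensus. They state an $O(1/k)+O(\varepsilon)$ bound on a Lagrangian gap. The article [4] obtains exact convergence and allows local constraints, and [5], [6] use other consensus protocols.

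The tolerance $\varepsilon$ in [1] is chosen without reference to the functions, but the running times of these methods depend on them. ADMM bounds involve the penalty parameter and the size of a Lagrange multiplier, which may be arbitrarily large or may not exist. The optimal methods of [7], [8] assume Lipschitz objectives. Adaptive methods [9]–[11] reduce the need to know such constants, but their guarantees still depend on the problem data. For problems without multipliers, [12] gives asymptotic results.

Two lines of work are closer to ours. Level-set methods [13], [14] return nearly feasible points whose cost is at most the optimal value, which is the type of guarantee we adopt. The number of outer iterations in [14] is logarithmic in a quantity determined by the value function, and that quantity is not bounded in terms of $R/\varepsilon$. The normalized subgradient method has a purely geometric analysis [15], [16]. Applied to $\sum_i\min_{\|\xi-x\|\le\varepsilon/2}f_i(\xi)$, it gives a bound independent of the functions, but of order $(R/\varepsilon)^2$. We know of no better bound that is independent of both the functions and the dimension, even for $n=2$. Relaxed agreement constraints are also used in [17], with an interior-point method.

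This article lowers the function-independent bound from $(R/\varepsilon)^2$ to $R/\varepsilon$, up to logarithmic factors, and shows that the exponent is optimal for proximal methods. Thus disagreement of order $\tilde O(R/k)$, with no excess cost, is achievable uniformly over all closed convex objectives with $k$ expected consensus calls.

The idea is as follows. With a suitable penalty, one ADMM-type step is useful in one of two ways.

- If its cost is above the optimal value, it brings the global variable closer to a minimizer by a fixed amount.
- If its cost is at most the optimal value, its local estimates can be added to a running sum whose disagreement grows slowly.

For some $K=\tilde O(R/\varepsilon)$, a chain of $K$ steps of the first kind is impossible, and a chain of $K$ steps of the second kind averages to a solution. The agents do not know the optimal value, so they cannot tell the two kinds apart. Trying all combinations of chain lengths takes $K^2$ steps. We give a schedule that needs only $O(K\log K)$.

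Running an algorithm at an unknown threshold is in the spirit of parametric search [18]. Nonquadratic penalties [19], the choice of an $\ell_q$ norm with $q\approx\log n$ [20], and distributed selection by random pivots [21] are known tools.

Section II gives the model and the problem. Section III develops the method, and Section IV states its guarantees. Section V proves the lower bound. Section VI concludes and contains the deferred proofs.

## II. DEFINITIONS, PROBLEM FORMULATION AND ASSUMPTIONS

### A. Definitions, Notation and Assumptions

The Euclidean norm is $\|\cdot\|$, and $\mathcal B_R=\{x:\|x\|\le R\}$. A *configuration* is a tuple $\mathbf v=(v_1,\dots,v_n)$ of vectors in $\mathbb R^p$, where agent $i$ holds $v_i$. We write $\|\mathbf v\|_\infty=\max_i\|v_i\|$, and $\mathbf 1y=(y,\dots,y)$.

**Assumption 1.** *The graph $\mathcal G$ is strongly connected and carries a primitive column-stochastic weight matrix $\mathbf P$. The agents know an upper bound $\mathbf D$ on its diameter and a number $\bar n\ge n\ge2$. Rounds are synchronous and messages consist of real numbers.*

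**Assumption 2.** *Each $f_i$ is proper, closed and convex, and is finite at some point of $\mathcal B_R$. Computations involving only an agent's own function are exact and are not charged.*

A *consensus call* is one of two operations, each of which returns the same result to all agents.

- A *maximum call* returns the lexicographically largest of the agents' pairs of numbers.
- An *averaging call* with tolerance $\theta$ returns a vector within $\theta$ of the mean of the agents' vectors. We use vectors with at most $p+2$ entries.

A maximum call takes $\mathbf D$ rounds. An averaging call is an approximate consensus run as in [1]. For definiteness, run ratio consensus [21] with the stopping rule of [22]: every $\mathbf D$ rounds, start a coordinatewise maximum and minimum consensus on the current ratios. The mean is a convex combination of these ratios, so it lies in the resulting box. When the box has diameter at most $\theta$, return its upper corner.

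Ratio consensus converges geometrically. For inputs of norm at most $B$, an averaging call therefore takes $O(\log(2+B/\theta))$ rounds, with a constant depending only on $\mathbf P$ and $\mathbf D$.

### B. Problem Formulation

The relaxation of (1) introduced in [1] is
$$\text{minimize }\sum_{i=1}^n f_i(x_i)\quad\text{subject to }\|x_i-x_j\|\le\varepsilon\ \text{ for all }i,j.\tag{2}$$
We seek a feasible point of (2) that is at least as good as every common decision in $\mathcal B_R$.

**Definition 1.** An *$\varepsilon$-solution* is a configuration $\hat{\mathbf x}$ with entries in $\mathcal B_R$ such that
$$\max_{i,j}\|\hat x_i-\hat x_j\|\le\varepsilon,\qquad\sum_{i=1}^n f_i(\hat x_i)\le\min_{x\in\mathcal B_R}f(x).\tag{3}$$

Each agent *normalizes* its function. It rescales the variable so that $R=1$, sets $f_i=+\infty$ outside $\mathcal B_1$, and subtracts the minimum of the resulting function. These operations preserve (3), with $\varepsilon$ replaced by $\varepsilon/R$. In Section III and Subsection VI-A we therefore have
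$$\operatorname{dom}f_i\subseteq\mathcal B_1,\qquad\min f_i=0.$$
Put $F(\mathbf x)=\frac1n\sum_i f_i(x_i)$. Let $x^*$ minimize $f$ over $\mathcal B_1$, and let $F^*=F(\mathbf 1x^*)\in[0,+\infty]$.

### C. Standard ADMM Method

With penalty $\gamma$ and scaled multipliers $u_i$, consensus ADMM [2] is
$$x_i^+=\operatorname*{argmin}_x\Big[f_i(x)+\tfrac\gamma2\|x-y+u_i\|^2\Big],\quad y^+=\frac1n\sum_i(x_i^++u_i),\quad u_i^+=u_i+x_i^+-y^+.\tag{4}$$
No fixed $\gamma$ gives a function-independent bound. Take $n=2$, $f_1=M|x-1|$ and $f_2=M|x+1|$, and start from zero. The iterates remain at $x_1=1$, $x_2=-1$ for the first $\lfloor M/\gamma\rfloor$ iterations.

## III. THE PROPOSED *SF-DistADMM* METHOD

Let $q$ be the least even integer with $2^q\ge\bar n$, and put $L=q-1$. Let $K$ be the least power of two with $K\ge20\sqrt L\,R/\varepsilon$. Define
$$\delta=\frac LK,\qquad\rho=12\sqrt L,\qquad\eta=\frac{\delta}{3\rho},\qquad\theta=\frac{\delta}{3\rho^{2q}}.\tag{5}$$
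None of these parameters depends on the functions.

### A. The penalty function and the proximal path

For a configuration $\mathbf v$, define
$$A(\mathbf v)=1+\frac1n\sum_i\|v_i\|^q,\qquad g(\mathbf v)=\frac1n\sum_i\|v_i\|^{q-2}v_i,$$
$$\Phi=\tfrac12A^{2/q},\qquad c=A^{2/q-1}g,\qquad h=\Phi-\frac{\|c\|^2}{2L}.\tag{6}$$
The derivative of $\Phi$ in the direction $\mathbf d$ is
$$\Phi'(\mathbf v)[\mathbf d]=A^{2/q-1}\frac1n\sum_i\|v_i\|^{q-2}v_i^Td_i.\tag{7}$$
In particular, $\Phi'(\mathbf v)[\mathbf 1w]=c(\mathbf v)^Tw$.

**Lemma 1.** *The function $\Phi$ is convex, and the following hold.*

1. $\|\mathbf v\|_\infty\le2\sqrt{2\Phi(\mathbf v)}$.
2. $\Phi(\mathbf v-\mathbf 1w/L)\le h(\mathbf v)+\|w-c(\mathbf v)\|^2/(2L)$ *for all* $w\in\mathbb R^p$.
3. *If* $\|\mathbf v\|_\infty,\|\mathbf v'\|_\infty\le\rho$, *then* $|h(\mathbf v)-h(\mathbf v')|\le3\rho\|\mathbf v-\mathbf v'\|_\infty$.

*Proof.* The function $A^{1/q}$ is a norm of $(1,\mathbf v)$, so $\Phi$ is convex. Part 1 follows from $\|v_i\|^q\le nA$ and $n^{1/q}\le2$.

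Jensen's inequality gives $\frac1n\sum_i\|v_i\|^s\le A^{s/q}$ for $0\le s\le q$. Hence (7) yields
$$|\Phi'(\mathbf v)[\mathbf d]|\le A^{1/q}\|\mathbf d\|_\infty,\qquad\|c(\mathbf v)\|\le A^{1/q}.\tag{8}$$
Differentiate (7) once more in the direction $\mathbf d$. The term coming from $A^{2/q-1}$ is nonpositive because $q\ge2$. Therefore
$$0\le\Phi''(\mathbf v)[\mathbf d,\mathbf d]\le(q-1)A^{2/q-1}\frac1n\sum_i\|v_i\|^{q-2}\|d_i\|^2\le L\|\mathbf d\|_\infty^2.\tag{9}$$
By Taylor's theorem, $\Phi(\mathbf v-\mathbf 1w/L)\le\Phi(\mathbf v)-c^Tw/L+\|w\|^2/(2L)$, which is part 2.

By (9) and the Cauchy–Schwarz inequality for $\Phi''$, we have $|\Phi''[\mathbf d,\mathbf 1w]|\le L\|\mathbf d\|_\infty\|w\|$. Thus $\|c(\mathbf v)-c(\mathbf v')\|\le L\|\mathbf v-\mathbf v'\|_\infty$. On the set in part 3 we have $A^{1/q}\le1+\rho$. By (8), both $\Phi$ and $\|c\|^2/(2L)$ are then $(1+\rho)$-Lipschitz there. Finally, $2(1+\rho)\le3\rho$. $\square$

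Fix a global variable $y$ and a configuration $\mathbf u$, and put $z_i=y-u_i$. The *proximal path* of agent $i$ with center $z_i$ is
$$x_i(t)=\operatorname*{argmin}_x\Big[tf_i(x)+\tfrac1q\|x-z_i\|^q\Big],\qquad0<t<\infty.\tag{10}$$
Let $x_i(0)$ be the projection of $z_i$ onto the closure of $\operatorname{dom}f_i$, and let $x_i(\infty)$ be its projection onto $\operatorname{argmin}f_i$. Write $v_i(t)=x_i(t)-z_i$ and $r_i(t)=\|v_i(t)\|$.

For $0\le t<\infty$ and $\xi\in\operatorname{dom}f_i$, optimality gives
$$t\,[f_i(x_i(t))-f_i(\xi)]\le r_i(t)^{q-2}\,v_i(t)^T(\xi-x_i(t)).\tag{11}$$
At $t=0$ the left side is read as zero, and (11) is the projection inequality.

**Lemma 2.** *The function $r_i$ is continuous and nondecreasing on $[0,\infty]$. For $s\le t$,*
$$\|x_i(t)-x_i(s)\|^2\le r_i(t)^2-r_i(s)^2.\tag{12}$$

*Proof.* Drop the index $i$. For $0<s<t<\infty$, adding the inequalities that define $x(s)$ and $x(t)$ gives $f(x(t))\le f(x(s))$. This also holds for $t=\infty$.

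For $s>0$, the point $x(s)$ is the projection of $z$ onto the closed convex set $\{f\le f(x(s))\}$. For $s=0$, it is the projection onto the closure of $\operatorname{dom}f$. In both cases the set contains $x(t)$. The projection inequality gives (12), and hence monotonicity.

If $t_k\to t\in(0,\infty)$, lower semicontinuity shows that every cluster point of $x(t_k)$ solves (10) at $t$. The solution is unique and the sequence is bounded, so $x(t_k)\to x(t)$.

Since $f\ge0$, we have $r(t)^q\le qtf(\xi)+\|\xi-z\|^q$ for all $\xi\in\operatorname{dom}f$. Thus $\limsup_{t\to0}r(t)\le r(0)$.

Finally, $tf(x(t))\le r(\infty)^q/q$, so every cluster point of $x(t)$ as $t\to\infty$ minimizes $f$. Thus $\liminf_{t\to\infty}r(t)\ge r(\infty)$. Monotonicity now gives continuity at both endpoints. $\square$

### B. The balanced step

Suppose that
$$\|y\|\le1,\qquad\Phi(\mathbf u)\le\kappa\le12L,\tag{13}$$
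where $\kappa$ is known to all agents. Lemma 1 gives $\|\mathbf u\|_\infty\le10\sqrt L$. Hence $r_i(t)\le10\sqrt L+2\le\rho$ for all $i$ and $t$.

To *probe* $t$, each agent computes $x_i(t)$, and the agents make one averaging call with tolerance $\theta$ on
$$\big(r_i(t)^q,\ \ r_i(t)^{q-2}v_i(t),\ \ tf_i(x_i(t))\big).$$
The last entry is omitted when $t\in\{0,\infty\}$.

Taking $\xi\in\operatorname{argmin}f_i$ in (11) shows that $0\le tf_i(x_i(t))\le2\rho^{q-1}$. All three entries therefore have norm at most $\rho^q$, whatever the functions are.

Project the first returned entry onto $[0,\rho^q]$ and the second onto $\mathcal B_{\rho^q}$. Substitute them in (6) to obtain $\hat c$ and $\hat h$, and call the third entry $\hat s$. On $A\ge1$, both $\frac12A^{2/q}$ and $A^{2/q-1}$ are $1$-Lipschitz, and the latter is at most one. The error in $c$ is thus at most $2\rho^q\theta$, and the error in $h$ is at most $\theta+2\rho^{2q}\theta$. By (5),
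$$\|\hat c-c(\mathbf v(t))\|\le\delta,\qquad|\hat h-h(\mathbf v(t))|\le\delta,\qquad|\hat s-tF(\mathbf x(t))|\le\delta.\tag{14}$$

We need a value of $t$ at which $h$ is slightly above $\kappa$. There is no a priori bound on $|\log t|$, so we search over radii instead.

Given $t_-<t_+$, call a pair $(i,m)$, with $m$ an integer, *live* if
$$r_i(t_-)^2<m\eta^2<r_i(t_+)^2.$$
For each pair that is live for $(0,\infty)$, fix $t_{i,m}\in(0,\infty)$ with $r_i(t_{i,m})^2=m\eta^2$. Such a number exists by Lemma 2.

One maximum call draws a uniformly random live pair. Each agent gives its live pairs fresh independent uniform keys in $[0,1]$ and submits its largest key with the corresponding $t_{i,m}$. It needs to compute only that one $t_{i,m}$. An agent with no live pair submits the key $-1$.

---

**Algorithm 1:** Balanced step

**Input:** $y,\mathbf u,\kappa$ satisfying (13).

1. Probe $t=0$. If $\hat h\ge\kappa+6\delta$, set $\ell=+\infty$ and go to 4.
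2. Probe $t=\infty$. If $\hat h\le\kappa+9\delta$, set $\ell=-\infty$ and go to 4.
3. Set $(t_-,t_+)=(0,\infty)$. Repeatedly draw a live pair $(i,m)$ and probe $t=t_{i,m}$:
   - if $\hat h<\kappa+6\delta$, set $t_-=t$;
   - if $\hat h>\kappa+9\delta$, set $t_+=t$;
   - otherwise set $\ell=(\hat s+\delta)/t$ and go to 4.
4. Using the last probe, return the *label* $\ell$ and
$$\mathbf x=\mathbf x(t),\qquad y^+=\Pi(y+\hat c/L),\qquad\mathbf u^+=\mathbf u+\mathbf x-\mathbf 1(y+\hat c/L),$$
where $\Pi$ is the projection onto $\mathcal B_1$.

---

For $q=2$ and exact averages, the update is (4) with $\gamma=1/t$, apart from the projection $\Pi$.

**Lemma 3.** *Algorithm 1 always terminates and makes $O(\log(nK))$ consensus calls in expectation. With $E(y)=\frac L2\|y-x^*\|^2$, its output satisfies:*

1. *If $\ell>F^*$, then $E(y^+)\le E(y)-\delta$.*
2. *If $\ell\le F^*$, then $F(\mathbf x)\le F^*$.*
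3. *If $\ell<+\infty$, then $\Phi(\mathbf u^+)\le\kappa+11\delta$.*

*Proof.* *Termination.* During step 3, (14) gives
$$h(\mathbf v(t_-))<\kappa+7\delta,\qquad h(\mathbf v(t_+))>\kappa+8\delta.$$
If no pair were live, then $r_i(t_+)^2-r_i(t_-)^2\le\eta^2$ for every $i$. By (12) and Lemma 1, the two values of $h$ would differ by at most $3\rho\eta=\delta$, a contradiction. So a live pair always exists.

Initially there are at most $M_0=n\rho^2/\eta^2=n(432K)^2$ live pairs. Suppose $M$ pairs are live, and order them by $t_{i,m}$. If the drawn pair has rank $k$, monotonicity of the radii shows that at most $\max(k-1,M-k)$ pairs survive. This is less than $M$, so the search terminates.

The mean of $\max(k-1,M-k)$ over $k$ is at most $3M/4$. The expected number of draws is therefore at most
$$\sum_{k\ge0}\min\{1,(3/4)^kM_0\}=O(\log(nK)).$$
Each draw and its probe use two calls.

*Part 2.* A finite label satisfies, by (14),
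$$F(\mathbf x)\le\ell\le F(\mathbf x)+2\delta/t.\tag{15}$$
If $\ell=-\infty$, then $F(\mathbf x)=0\le F^*$. If $\ell=F^*=+\infty$, there is nothing to prove.

*Part 3.* Write $\mathbf v=\mathbf v(t)=\mathbf u+\mathbf x-\mathbf 1y$, so that $\mathbf u^+=\mathbf v-\mathbf 1\hat c/L$. When $\ell<+\infty$, we have $h(\mathbf v)\le\kappa+10\delta$. Lemma 1 gives
$$\Phi(\mathbf u^+)\le\kappa+10\delta+\delta^2/(2L)\le\kappa+11\delta.$$

*Part 1.* Here $F^*$ is finite, $t<\infty$, and $h(\mathbf v)\ge\kappa+5\delta$. Put
$$\Delta=tA(\mathbf v)^{2/q-1}\,(F(\mathbf x)-F^*),$$
with $\Delta=0$ if $t=0$. By (15), $\ell>F^*$ and $A\ge1$, we have $\Delta\ge-2\delta$.

Average (11) with $\xi=x^*$ and multiply by $A(\mathbf v)^{2/q-1}$. Since $\mathbf 1x^*-\mathbf x=\mathbf 1(x^*-y)+\mathbf u-\mathbf v$, equation (7) and convexity give
$$\Delta\le\Phi'(\mathbf v)[\mathbf 1x^*-\mathbf x]\le c^T(x^*-y)+\Phi(\mathbf u)-\Phi(\mathbf v),$$
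where $c=c(\mathbf v)$. For $\tilde y=\Pi(y+c/L)$, it follows that
$$E(\tilde y)\le E(y)+c^T(y-x^*)+\frac{\|c\|^2}{2L}\le E(y)+\Phi(\mathbf u)-h(\mathbf v)-\Delta\le E(y)-3\delta.$$
The points $y^+,\tilde y,x^*$ lie in $\mathcal B_1$, and $\|y^+-\tilde y\|\le\delta/L$. Hence $E(y^+)\le E(\tilde y)+2\delta\le E(y)-\delta$. $\square$

### C. Scheduling the steps in SF-DistADMM

The agents store *primal records* $(y^a,\alpha_a)$ and *dual records* $(\mathbf u^b,\mathbf S^b,\beta_b)$ for $0\le a,b\le K$. Initially all vectors are zero and
$$\alpha_0=+\infty,\quad\alpha_a=-\infty\ \ (a\ge1),\qquad\beta_0=-\infty,\quad\beta_b=+\infty\ \ (b\ge1).$$
Informally, $\alpha_a$ is the smallest label in a chain of $a$ updates of $y$. Likewise, $\beta_b$ is the largest label in a chain of $b$ updates of $\mathbf u$.

For $a,b<K$, a *query* at $(a,b)$ runs Algorithm 1 on $(y^a,\mathbf u^b,\kappa_b)$, where $\kappa_b=\frac12+11b\delta$. It then updates the records:

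- If $\min(\alpha_a,\ell)>\alpha_{a+1}$, primal record $a+1$ becomes $(y^+,\min(\alpha_a,\ell))$.
- If $\max(\beta_b,\ell)<\beta_{b+1}$, dual record $b+1$ becomes $(\mathbf u^+,\mathbf S^b+\mathbf x,\max(\beta_b,\ell))$.

We verify in Subsection VI-A that (13) holds for every query. By convention, $\alpha_a=\alpha_K$ for $a>K$ and $\beta_b=\beta_K$ for $b>K$. A query with $a\ge K$ or $b\ge K$ does nothing.

The updates keep $\alpha_a$ nonincreasing in $a$ and $\beta_b$ nondecreasing in $b$. Over time, each $\alpha_a$ can only rise and each $\beta_b$ can only fall. Therefore the set
$$Y=\{(a,b)\in\mathbb Z_{\ge0}^2:\ \beta_b\le\alpha_a\}$$
is closed downward, only grows, and contains both axes. All agents know $Y$, because they share the labels. The goal is to reach $(K,K)\in Y$.

**Lemma 4.** *Whatever label is returned, a query at $(a,b)$ has the following effects.*

1. *If $(a,b)\in Y$ beforehand, then afterward $(a+1,b)\in Y$ or $(a,b+1)\in Y$.*
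2. *If $(a+1,b)$ and $(a,b+1)$ are in $Y$ beforehand, then afterward $(a+1,b+1)\in Y$.*

*Proof.* If $a\ge K$ or $b\ge K$, both claims follow from the convention. Otherwise, the new $\alpha_{a+1}$ is $\ell$ clipped to $[\alpha_{a+1},\alpha_a]$, and the new $\beta_{b+1}$ is $\ell$ clipped to $[\beta_b,\beta_{b+1}]$.

In part 1, if $\ell\ge\beta_b$, then the new $\alpha_{a+1}$ is at least $\min(\alpha_a,\ell)\ge\beta_b$. If $\ell<\beta_b$, then the new $\beta_{b+1}$ equals $\beta_b\le\alpha_a$.

In part 2, we have $\beta_b\le\alpha_{a+1}$ and $\beta_{b+1}\le\alpha_a$. Clipping is monotone in both endpoints, so the new $\beta_{b+1}$ is at most the new $\alpha_{a+1}$. $\square$

Part 2 alone reaches $(K,K)$ in $K^2$ queries. To do better, we also use part 1. To *walk* from a point of $Y$ means to query the current point, move to a successor in $Y$ supplied by part 1, and repeat. Each query raises one coordinate by one, but the agents do not control which.

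Call $w\in\mathbb Z_{\ge0}^2$ an *$H$-corner* if $w+(H,0)$ and $w+(0,H)$ both belong to $Y$.

**Lemma 5.** *Let $H\ge2$ be a power of two, and let $w$ be an $H$-corner. There is a procedure $\mathrm{Advance}(H,w)$ that makes at most $5H\log_2H$ queries and ends in one of two ways:*

- *(A) $w+(H,H)\in Y$;*
- *(B) it returns an $H$-corner $w'\ge w$ with $\|w'-w\|_1=H/2$.*

*Proof.* Measure coordinates relative to $w$. For $H=2$, query $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ in this order. Part 2 of Lemma 4 gives (A).

Suppose the procedure exists for $H$, and let the origin be a $2H$-corner. The procedure for $2H$ has three stages.

*Stage 1.* Run $\mathrm{Advance}(H,0)$. If it ends in (B), run it again from the returned corner. If either run ends in (A), then $(H,H)\in Y$ by downward closure, and we go to Stage 3. Otherwise we have an $H$-corner $(a,b)\ge0$ with $a+b=H$.

*Stage 2.* Walk from $(a+H,b)$ until the first coordinate is $3H$ or the second is at least $H$. Then walk from $(a,b+H)$ until the second coordinate is $3H$ or the first is at least $H$. Each walk starts with coordinate sum $2H$ and ends with sum at most $4H$, so each uses at most $2H$ queries.

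If both walks reach $3H$, then $(3H,b)$ and $(a,3H)$ belong to $Y$. Since $a,b\le H$, the point $(a,b)$ is a $2H$-corner, and we return it in case (B). Otherwise one walk has reached a point with both coordinates at least $H$, and we go to Stage 3.

*Stage 3.* Now $(H,H)\in Y$. Walk from this point until one coordinate is $2H$, using at most $2H$ queries. By symmetry, suppose this gives $(2H,H)\in Y$.

Walk from $(0,2H)$ until the first coordinate is $2H$ or the second is $3H$, using at most $3H$ queries. In the first case $(2H,2H)\in Y$, which is (A). In the second case $(0,3H)$ and $(2H,H)$ belong to $Y$. Then $(0,H)$ is a $2H$-corner, which is (B).

The total number of queries is at most $10H\log_2H+9H\le5(2H)\log_2(2H)$. $\square$

---

**Algorithm 2:** SF-DistADMM

**Input:** $0<\varepsilon\le R$ and the bounds $\bar n,\mathbf D$.

**Initialize:** Normalize the functions, initialize the records, and set $w=(0,0)$.

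**Repeat** until $(K,K)\in Y$: run $\mathrm{Advance}(K,w)$, and replace $w$ by $w'$ if it ends in (B).

**Output:** Agent $i$ returns $\hat x_i=R\,S_i^K/K$.

---

## IV. CONVERGENCE RESULTS FOR *SF-DistADMM*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le R$. Algorithm 2 always terminates and returns an $\varepsilon$-solution. It performs at most $20K\log_2K$ balanced steps, and its expected number of consensus calls is*
$$O\Big(\frac R\varepsilon\sqrt{\log\bar n}\ \log^2\frac{\bar nR}{\varepsilon}\Big),\tag{16}$$
*with an absolute constant. The expected number of communication rounds is $O\big((R/\varepsilon)\log^3(2R/\varepsilon)\big)$, with a constant depending only on $\mathbf P$, $\mathbf D$ and $\bar n$.*

*Proof.* See Subsection VI-A. $\square$

The theorem covers constraint sets that merely touch, and problems with a positive duality gap. Although the averages are inexact, the cost inequality in (3) has no error term.

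**Corollary 1.** *Under Assumptions 1 and 2 with $0<\varepsilon\le R$, the following hold.*

1. *Suppose each $f_i$ is finite on $\mathcal B_R$ with a nondecreasing modulus of continuity $\omega_i$, which the agents need not know. Then every agent $j$ has $f(\hat x_j)-\min_{\mathcal B_R}f\le\sum_i\omega_i(\varepsilon)$.*
2. *Within the bound (16), the agents can find estimates that are pairwise within $3\varepsilon/2$ and cost no more than any feasible point of (2) with entries in $\mathcal B_R$.*
3. *Suppose (1) has a minimizer $x^\circ$ of finite cost. Without being given $R$, the agents can produce a sequence of feasible points of (2) whose cost is at most $f(x^\circ)$ from some term on. The expected number of calls up to that term obeys (16) with $R=\max(\varepsilon,\|x^\circ\|)$. The agents need not recognize that term.*

*Proof.* See Subsection VI-B. $\square$

## V. A LOWER BOUND

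Call a method *proximal* if it starts from zero vectors and a coordinate of $\mathbb R^p$ can first become nonzero at an agent in only two ways:

- the agent evaluates a point on a proximal path of its own function, with a center that it holds;
- a consensus call brings that coordinate from another agent.

Scalar communication, randomization and the number of local evaluations are unrestricted. The class contains ADMM started from zero with any penalty rule. It also contains Algorithm 2 with the calls of Section II-A. The proof below uses the standard split-chain construction [15], [23].

**Theorem 2.** *For every $n\ge2$ and $R/\varepsilon>2$, there is an instance satisfying Assumption 2 in dimension $p=\lceil R/\varepsilon\rceil-1$ on which every proximal method needs at least $R/\varepsilon-2$ consensus calls to produce an $\varepsilon$-solution.*

*Proof.* Superscripts in parentheses denote coordinates. Put $\sigma=R/\sqrt p$ and
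$$C_1=\{x\in\mathcal B_R:\ x^{(1)}=\sigma,\ x^{(2)}=x^{(3)},\ x^{(4)}=x^{(5)},\dots\},$$
$$C_2=\{x\in\mathcal B_R:\ x^{(1)}=x^{(2)},\ x^{(3)}=x^{(4)},\dots\}.$$
Let $f_1,f_2$ be the indicator functions of these sets, and let every other $f_i$ be the indicator of $\mathcal B_R$. The point $(\sigma,\dots,\sigma)$ has cost zero. Hence an $\varepsilon$-solution has $\hat x_1\in C_1$ and $\hat x_2\in C_2$.

Every point of a proximal path is here a projection. Projection onto $C_2$ averages the paired coordinates and rescales. Projection onto $C_1$ does the same on coordinates $2,\dots,p$ and sets the first coordinate to $\sigma$.

Suppose all vectors are supported on the first $m$ coordinates. Any amount of local work then keeps them supported on the first $m+1$. By induction, after $k$ calls all vectors are supported on the first $k+1$ coordinates.

If $k+1<p$, then $\hat x_1^{(p)}=\hat x_2^{(p)}=0$. The sequence
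$$\hat x_1^{(1)},\ \hat x_2^{(1)},\ \hat x_2^{(2)},\ \hat x_1^{(2)},\ \hat x_1^{(3)},\ \hat x_2^{(3)},\ \dots$$
starts at $\sigma$ and ends at zero. It changes only between the two entries with the same coordinate. Thus
$$\sigma\le\|\hat x_1-\hat x_2\|_1\le\sqrt p\,\|\hat x_1-\hat x_2\|,$$
so $\|\hat x_1-\hat x_2\|\ge R/p>\varepsilon$. Therefore $k\ge p-1\ge R/\varepsilon-2$. $\square$

## VI. CONCLUSION

When agreement is relaxed to a tolerance $\varepsilon$ and local problems are solved exactly, the number of consensus calls needed for closed convex objectives can be bounded independently of those objectives. For proximal methods in high dimension, it is $R/\varepsilon$ up to logarithmic factors in $\bar n$ and $R/\varepsilon$.

We do not know whether these logarithmic factors can be removed. The result concerns worst-case communication, and we make no claim about practical speed. Each agent stores $O(K)$ vectors. The parameter $t$ is transmitted as a real number of unrestricted magnitude, so (16) is not a bound on bits.

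### A. Proof of Theorem 1

We claim that the records always satisfy the following for $0\le a,b\le K$.

- **(I1)** $\|y^a\|\le1$. If $\alpha_a>F^*$, then $E(y^a)\le L/2-a\delta$.
- **(I2)** $\Phi(\mathbf u^b)\le\kappa_b$, and $S_i^b-u_i^b$ does not depend on $i$.
- **(I3)** $\mathbf S^b$ is a sum of $b$ configurations with entries in $\mathcal B_1$. If $\beta_b\le F^*$, each of these configurations has $F\le F^*$.

They hold initially. Indeed, $E(0)\le L/2$ and $\Phi(\mathbf 0)=\frac12$, and $\mathbf S^b=\mathbf 0$ is a sum of $b$ zero configurations. For $a\ge1$ the implication in (I1) is vacuous. For $b\ge1$ the implication in (I3) is vacuous if $F^*<+\infty$ and trivial otherwise.

Since $\kappa_b\le\frac12+11L\le12L$, the invariants imply (13) for every query.

Suppose primal record $a+1$ is overwritten and its new label exceeds $F^*$. Then $\alpha_a>F^*$ and $\ell>F^*$, so part 1 of Lemma 3 preserves (I1). The projection $\Pi$ preserves the norm bound.

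Suppose dual record $b+1$ is overwritten. Then $\ell<+\infty$, so part 3 of Lemma 3 gives $\Phi(\mathbf u^+)\le\kappa_{b+1}$. Moreover,
$$(\mathbf S^b+\mathbf x)-\mathbf u^+=\mathbf S^b-\mathbf u^b+\mathbf 1(y^a+\hat c/L),$$
so (I2) is preserved. If the new label is at most $F^*$, then $\beta_b\le F^*$ and $\ell\le F^*$. Part 2 of Lemma 3 then preserves (I3). This proves the claim.

*Termination.* The origin is a $K$-corner because $Y$ contains the axes. If a run of $\mathrm{Advance}(K,w)$ ends in (A), then $(K,K)\in Y$. After four runs ending in (B), we have $\|w\|_1=2K$, so one coordinate of $w$ is at least $K$. One of $w+(K,0)$ and $w+(0,K)$ then dominates $(K,K)$, and again $(K,K)\in Y$. By Lemma 5, there are at most $20K\log_2K$ queries.

*Cost of the output.* If $\alpha_K>F^*$, then (I1) gives $E(y^K)\le L/2-K\delta<0$, which is impossible. At termination, therefore,
$$\beta_K\le\alpha_K\le F^*.$$
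By (I3) and convexity, $\mathbf S^K/K$ has entries in $\mathcal B_1$ and $F(\mathbf S^K/K)\le F^*$. Undoing the normalization gives the cost inequality in (3).

*Agreement.* By (I2) and Lemma 1,
$$\|\hat x_i-\hat x_j\|=\frac RK\,\|u_i^K-u_j^K\|\le\frac{20\sqrt L\,R}{K}\le\varepsilon.$$

*Communication.* Conditionally on the past, each query makes $O(\log(nK))$ calls in expectation, by Lemma 3. The expected total is $O(K\log K\log(nK))$. Since $K=O\big((R/\varepsilon)\sqrt{\log\bar n}\big)$, this gives (16).

Every averaging call has inputs of norm at most $2\rho^q$ and tolerance $\theta$. For fixed $\mathbf P,\mathbf D,\bar n$, each call therefore takes $O(\log(2R/\varepsilon))$ rounds. This proves the last assertion. $\square$

### B. Proof of Corollary 1

For part 1, sum the inequalities $f_i(\hat x_j)\le f_i(\hat x_i)+\omega_i(\varepsilon)$ and use (3).

For part 2, define
$$\tilde f_i(x)=\min\{f_i(\xi):\|\xi-x\|\le\varepsilon/\sqrt2\}.$$
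These functions satisfy Assumption 2. Let $(\xi_i)$ be feasible for (2), with entries in $\mathcal B_R$. By Jung's theorem, a set of diameter at most $\varepsilon$ has a smallest enclosing ball of radius at most $\varepsilon/\sqrt2$. The center of this ball lies in the convex hull of the $\xi_i$, and hence in $\mathcal B_R$. Thus
$$\min_{\mathcal B_R}\sum_i\tilde f_i\le\sum_if_i(\xi_i).$$
Apply Theorem 1 to the $\tilde f_i$ with tolerance $(3/2-\sqrt2)\varepsilon$, and let each agent output a point attaining $\tilde f_i(\hat x_i)$. These points have the required cost. Their pairwise distances are at most $(3/2-\sqrt2)\varepsilon+\sqrt2\varepsilon=3\varepsilon/2$.

For part 3, run Algorithm 2 with $R=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Skip a radius if some $\operatorname{dom}f_i$ misses $\mathcal B_R$, which one maximum call detects. Every output is feasible for (2). Once $R\ge\|x^\circ\|$, no radius is skipped and every output costs at most $f(x^\circ)$. The bounds (16) for successive radii grow at least geometrically, so their sum is at most twice the last one. $\square$
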